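# Ticketed Failure Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A failure detector is an oracle that gives the processes of an asynchronous system hints about crashes. We ask how small its output alphabet can be if the processes are to detect crashes perfectly. Fraigniaud et al. showed that $O(\alpha(n))$ symbols suffice for $n$ processes, where $\alpha$ is the inverse-Ackermann function, and that no constant number does.

We close this gap. The optimal number of symbols is $\beta(n)\pm O(1)$, where $\beta$ inverts level $\omega^\omega$ of the fast-growing hierarchy and grows more slowly than every iterate of $\alpha$. We also determine, up to an additive constant, how many crashes each alphabet size tolerates. In particular, one bit per process tolerates $n-\alpha(n)\pm O(1)$ crashes. For anonymous processes our answer is exact: $c$ symbols suffice with $s$ guaranteed survivors if and only if $n<\mathrm{Ack}(c,s-1)$.

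Our detectors hand out the tickets that Ghazi et al. introduced for the count-to-zero problem in machine unlearning, and an extension of these tickets to words.

## 1 Introduction

In an asynchronous system, a crashed process cannot be told from a slow one, and this makes consensus impossible (Fischer et al., 1985). Chandra and Toueg (1996) proposed to supply the missing information through an oracle. The strongest oracle in their classification is the *perfect failure detector* $\mathcal P$, which eventually reports every crash and never reports a live process. With it, consensus is solvable however many processes crash.

The output of $\mathcal P$ is a list of processes, which takes $n$ bits. But processes can talk to each other, so an oracle may give each of them only a fragment and let them assemble the list. For instance, the number of live processes, which takes $\log n$ bits, is enough. We study the following question.

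<p align="center"><i>How many output symbols does perfect failure detection require?</i></p>

Fraigniaud, Rajsbaum, Travers, Kuznetsov and Rieutord (2020) proved that $\lceil\log\alpha(n)\rceil+1$ bits per process suffice and that a constant number of bits does not. To our knowledge these are the best bounds known, and they leave the true growth rate open. Their construction orders the symbols by process name, so it does not cover anonymous systems.

Our starting point is a primitive from machine unlearning. In the *count-to-zero* problem of Ghazi et al. (2023), each of $m$ users receives a ticket. A decoder that does not know $m$ sees some of the tickets and must decide whether it has seen them all. Their solution hands out a multiset $Q_m$ of size $m$, chosen so that no $Q_m$ is contained in another. A process that has heard from some of its peers faces the same question: is anyone else alive?

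### 1.1 Our Contributions

In Section 3, we show that tickets of this kind yield perfect failure detection, even for anonymous processes. The difficulty, absent in unlearning, is that tickets are reissued after crashes, so a process may collect a mixture of old and new ones.

In Section 4, we construct the tickets. Ghazi et al. climb one level of the Ackermann hierarchy by running a smaller family many times and tagging the runs. We combine this step with a second one, in which one new letter packs any number of words into a single word. Together they reach every level below $\omega^\omega$.

In Section 5, we prove matching lower bounds against all detectors, including those whose output keeps changing or depends on future crashes. For named processes and detectors that cannot see the future, the same bounds hold for uniform consensus. Table 1 lists the results.

| Setting | Quantity | Previously | This paper |
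|---|---|---|---|
| Named, $s=1$ | symbols needed | unbounded, $O(\alpha(n))$ | $\beta(n)\pm O(1)$ |
| Named, one bit | survivors needed | more than one | $\alpha(n)\pm O(1)$ |
| Named, $c\ge2$ symbols | survivors needed | more than one | $\lambda_c(n)\pm O(1)$ |
| Anonymous | symbols needed | at most $n$ | least $c$ with $n<\mathrm{Ack}(c,s-1)$ |

*Table 1. At least $s$ of the $n$ processes survive. Earlier bounds are for large $n$. The functions are defined in Section 2, and the additive constants are absolute.*

### 1.2 Other Related Work

The detector of Fraigniaud et al. (2020) uses the *distributed encodings of the integers* of Fraigniaud, Rajsbaum and Travers (2016). These are built from bad sequences of binary words, and are an earlier, ordered counterpart of the tickets of Ghazi et al. Spreading a codeword over the live processes, collecting it repeatedly, and applying Ramsey's theorem in the lower bound are ideas from that line of work. The anonymous version of $\mathcal P$, and its equivalence to $\mathcal P$ when names are available, appear in Bonnet and Raynal (2013).

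The extremal combinatorics we need also has a history. The exact Ackermann bound in Lemmas 8 and 12 is due to Moreno Socías (1992), who stated it for chains of polynomial ideals. That bad sequences of words have multiply recursive length is known from Cichoń and Tahhan Bittar (1998) and Schmitz and Schnoebelen (2011). Lemma 13 uses the residual method of the latter. We include proofs because we need estimates that lose only an additive constant in both the alphabet size and the starting length.

## 2 Failure Detectors with Small Outputs

We use the model of Chandra, Hadzilacos and Toueg (1996). There are $n$ processes, identified with $[n]$, and at least $s$ of them survive, where $1\le s\le n$. Time $\tau\in\mathbb N$ is not visible to the processes.

**Definition 1 (Failure detector).** A *pattern* is a sequence $[n]\supseteq A(0)\supseteq A(1)\supseteq\cdots$ of sets of size at least $s$. Processes in $A(\tau)$ are *alive* at time $\tau$. Those in every $A(\tau)$ are *correct*, and the others are *faulty*. A *history* is a map $H:[n]\times\mathbb N\to[c]$.

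A *$c$-symbol detector* assigns a nonempty set of histories to each pattern. It is *realistic* (Delporte-Gallet et al., 2002) if, whenever two patterns agree up to time $\tau$, each history of the first agrees up to time $\tau$ with some history of the second.

An algorithm is a deterministic automaton for each process, and may depend on $n,s,c$. In a step at time $\tau$, a live process $p$ receives at most one pending message, reads $H(p,\tau)$, changes state and sends messages. A *run* is a sequence of steps at increasing times in which every correct process takes infinitely many steps and receives every message sent to it. Messages are not duplicated. Every finite sequence of legal steps extends to a run.

In the *named* model, processes know their names. In the *anonymous* model, they run the same automaton from the same state. They communicate only by broadcasting to all processes, themselves included, and are not told who sent a message.

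**Definition 2 (Perfect failure detection).** An algorithm achieves perfect failure detection if the following holds in every run.

- *Named model.* Each process keeps a set of suspects. No process is suspected while alive. Eventually, every correct process permanently suspects every faulty one.
- *Anonymous model.* Each process keeps an integer $\mathsf{est}$ that is always at least the number of live processes. Eventually, at every correct process, it permanently equals the number of correct processes.

In *uniform consensus*, each process has an input and each correct process must decide some process's input. No two processes, correct or not, may decide differently.

**Growth rates.** The Ackermann–Péter function is given by $\mathrm{Ack}(0,y)=y+1$ and $\mathrm{Ack}(c+1,y)=\mathrm{Ack}(c,\cdot)^{y+1}(1)$, where exponents on functions denote iteration.

A limit ordinal $\rho<\omega^\omega$ has the form $\gamma+\omega^{i+1}$, with $\gamma$ a multiple of $\omega^{i+1}$. We put $\rho[x]=\gamma+\omega^i(x+1)$.

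**Definition 3.** For $x\ge1$, let
$$F_0(x)=2x,\qquad F_{\gamma+1}(x)=F_\gamma^{\,x+1}(x),\qquad F_\rho(x)=F_{\rho[x]}(x)\ \text{ for limit }\rho .$$
For $c\ge2$, let
$$\lambda_c(n)=\min\{k: F_{\omega^{c-2}k}(2)\ge n\},\qquad \alpha(n)=\lambda_2(n),\qquad \beta(n)=\min\{i:F_{\omega^i}(2)\ge n\}.$$

This is the fast-growing hierarchy of Löb and Wainer (1970), started at doubling. Our $\alpha$ is within an additive constant of the usual inverse-Ackermann functions. The function $\beta$ grows more slowly than the inverse of any $F_\rho$ with $\rho<\omega^\omega$. The following standard facts are proved in Appendix A.

**Fact 4.** For all $\rho<\omega^\omega$, $i,k\ge0$ and $x\ge1$:

1. $F_\rho$ is increasing and $F_\rho(x)\ge2x$.
2. $F_{\omega^i(k+1)}(x)\ge F_{\omega^ik+1}(x)=F_{\omega^ik}^{\,x+1}(x)$.
3. $F_{\omega^{i+1}}(2)\ge F_{\omega^i}(F_{\omega^i}(2))$ and $F_{\omega^i}(2)\ge i+2$.

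## 3 Ticket Codes

We isolate the property of count-to-zero tickets that we need, and then give an algorithm for any tickets that have it.

**Definition 5 (Ticket code).** A *ticket code* designates as *full* some assignments $f:B\to[c]$, with $B\subseteq[n]$ and $|B|\ge s$, so that

- every such $B$ has a full assignment, and
- no proper restriction of a full assignment is full.

The code is *symmetric* if fullness depends only on the multiset of values.

We use two kinds of codes.

- **Sperner families.** Following Ghazi et al., an *$[s,n]$-size-indexing Sperner family* consists of multisets $Q_s,\dots,Q_n$ over $[c]$ with $|Q_m|=m$, none contained in another. Call $f$ full if its multiset of values is $Q_{|B|}$. This code is symmetric.
- **Word families.** An *$[s,n]$-word family* consists of words $w_s,\dots,w_n$ over $[c]$ with $|w_m|=m$, none a subsequence of another. Call $f$ full if it spells $w_{|B|}$ in increasing order of names.

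### 3.1 From Ticket Codes to Perfect Failure Detection

Call $\tau\ge1$ a *change* of a history $H$ if $H(\cdot,\tau)\ne H(\cdot,\tau-1)$. Given a code and a pattern, call $H$ *$T$-tidy* if

- **(T1)** it has at most $T$ changes;
- **(T2)** whenever $B\subseteq A(\tau)$ and $H(\cdot,\tau)|_B$ is full, we have $B=A(\tau)$;
- **(T3)** from some time on, its restriction to the correct processes is full.

The *basic detector* fixes one full assignment for each set, and at time $\tau$ outputs the one for $A(\tau)$. A crashed process keeps its last symbol, or has symbol $1$ if it was never alive. This detector is realistic, and its histories are $n$-tidy.

**Theorem 6.** *Fix a ticket code and an integer $T$. Perfect failure detection can be achieved in the named model from any detector whose histories are all $T$-tidy. If the code is symmetric, the same holds in the anonymous model.*

**Proof.** Each process keeps counters $k_s,\dots,k_n$, initially $0$, and a value $\mathsf{est}$, initially $n$. In its $r$-th step it broadcasts a message *numbered $r$*. The message contains the symbol just read, the counters, $\mathsf{est}$, and the name of the process if it has one.

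Let $M_r$ be the collection of messages numbered $r$ that the process has received. Whenever a message joins $M_r$, the process sets $m=|M_r|$ and applies two rules.

1. If the symbols in $M_r$ form a full assignment, let $\kappa$ be the least value of $k_m$ in these messages, and set $k_m\leftarrow\max\{k_m,\kappa+1\}$. If now $k_m>T$, set $\mathsf{est}\leftarrow\min\{\mathsf{est},m\}$.
2. (Named model only.) If every message in $M_r$ has $\mathsf{est}\le m$, permanently suspect all processes other than the senders of $M_r$.

For a symmetric code, Rule 1 needs no names.

*Accuracy.* Each process broadcasts at most one message numbered $r$, so $M_r$ comes from a set $B$ of $m$ distinct processes. If the earliest of these messages was sent at time $\tau_0$, then $B\subseteq A(\tau_0)$.

We claim that whenever a process holds $k_m=k$ at time $\tau$,
$$|A(\tau)|\le m\quad\text{or}\quad\text{there are at least }k\text{ changes up to time }\tau. \tag{1}$$
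This holds initially, and both alternatives persist over time. Consider an application of Rule 1 at time $\tau$, and suppose $|A(\tau)|>m$. By induction, applied to the sender of the earliest message, there are at least $\kappa$ changes up to time $\tau_0$.

If there were no change in $(\tau_0,\tau]$, the symbols in $M_r$ would equal $H(\cdot,\tau_0)|_B$. Then (T2) would give $A(\tau_0)=B$, contradicting $|A(\tau)|>m$. So there are at least $\kappa+1$ changes up to time $\tau$, which proves (1).

By (1) and (T1), $\mathsf{est}$ is always at least the number of live processes. When Rule 2 fires, the earliest message therefore shows $|A(\tau_0)|\le m$. Hence $A(\tau_0)=B$, and only crashed processes are suspected.

*Completeness.* Let $C$ be the set of correct processes and let $m=|C|$. Fix any time. For all large $r$, the messages numbered $r$ are sent after that time, and by exactly the processes of $C$. Each correct process eventually receives all of them, and by (T3) they form a full assignment.

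If every correct process has reached $k_m\ge\kappa$, then by Rule 1 every correct process later reaches $k_m\ge\kappa+1$. So all of them reach $k_m>T$, and thus $\mathsf{est}=m$. After that, Rule 2 fires with $B=C$ at every correct process. ∎

## 4 Sharper Bounds for Specific Systems

We now construct codes that prove the upper bounds in Table 1.

**Theorem 7.** *Perfect failure detection can be achieved from a realistic $c$-symbol detector*

- *(a) in the anonymous model, if $n<\mathrm{Ack}(c,s-1)$;*
- *(b) in the named model, if $c\ge2$ and $s\ge\lambda_c(n)+9$;*
- *(c) in the named model with any $s\ge1$, if $c\ge\beta(n)+11$.*

In cases (b) and (c), uniform consensus is then solvable too, since $\mathcal P$ solves it for any number of crashes (Chandra and Toueg, 1996). Appendix B shows that in these cases there is also a $c$-symbol detector that is equivalent to $\mathcal P$. So the small alphabet does not require a stronger oracle.

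### 4.1 Anonymous Processes

We identify multisets over $[c]$ with vectors in $\mathbb N^c$. The *weight* of a vector is the sum of its coordinates, and containment is coordinatewise domination.

The *greedy family* from weight $s\ge0$ is defined as follows. For $m=s,s+1,\dots$, let $g_m$ be the lexicographically largest vector of weight $m$ that dominates no earlier term. Let $R_c(s)$ be the first $m$ for which there is no such vector. Then every vector of weight at least $R_c(s)$ dominates a term.

**Lemma 8.** *For $c,s\ge1$, we have $R_c(s)=\mathrm{Ack}(c,s-1)$.*

**Proof.** Clearly $R_c(0)=1$ and $R_1(s)=s+1=\mathrm{Ack}(1,s-1)$. For the inductive step, put $y_0=0$ and $y_{i+1}=R_c(y_i)+1$.

We claim that the greedy family in $\mathbb N^{c+1}$ runs in phases $i=0,\dots,s$. Phase $i$ lists the vectors $(s-i,g)$, where $g$ runs through the greedy family in $\mathbb N^c$ from weight $y_i$.

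The first term is $(s,0,\dots,0)$, and it rules out all first coordinates above $s$. Once a phase has ended, every heavier vector with that phase's first coordinate dominates one of its terms. So in phase $i$ the largest available first coordinate is $s-i$. A vector with this first coordinate dominates no term of an earlier phase, so the remaining coordinates follow the greedy family in $\mathbb N^c$. The first weight not covered by phase $i$ is $s-i+R_c(y_i)=s-(i+1)+y_{i+1}$, which proves the claim.

Hence $R_{c+1}(s)=y_{s+1}-1$. We have $y_1-1=1$, and by induction $y_{i+1}-1=\mathrm{Ack}(c,y_i-1)$ for $i\ge1$. Therefore
$$R_{c+1}(s)=\mathrm{Ack}(c,\cdot)^s(1)=\mathrm{Ack}(c+1,s-1).\qquad∎$$

**Proof of Theorem 7(a).** By Lemma 8, $g_s,\dots,g_n$ exist. They form a size-indexing Sperner family. Apply Theorem 6 to its basic detector. ∎

Thus one bit serves up to $2s$ anonymous processes, and three symbols serve up to $2^{s+2}-4$. With a single survivor, five symbols serve up to $65{,}532$.

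### 4.2 Named Processes

Names let us store many counters in one binary word. Encode $(a_1,\dots,a_s)\in\mathbb N^s$ as $1^{a_1}2\,1^{a_2}2\cdots2\,1^{a_s}$. All these words have the same number of separators, so a subsequence embedding between two of them must match the separators in order. The greedy family from weight $1$ therefore becomes a binary $[s,\mathrm{Ack}(s,0)+s-2]$-word family. For example, one bit serves $65{,}536$ named processes as long as five survive.

For larger alphabets we apply this packing recursively. A *shape* is a product
$$S=[j_1]^*\times\dots\times[j_d]^*,\qquad d\ge0,\quad j_1\ge\dots\ge j_d\ge1.$$
We reorder factors freely. The *dimension* of $S$ is $d$, and its *rank* is $\omega^{j_1-1}+\dots+\omega^{j_d-1}$. The *size* $|y|$ of $y\in S$ is its total number of letters. We write $y\preceq z$ if each component of $y$ is a subsequence of the corresponding component of $z$. A sequence is *bad* if no term is $\preceq$ a later term.

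Say that $S$ *carries $x$ to $x'$* if there is a bad sequence $(y_m)_{x\le m<x'}$ in $S\times[1]^*$ with $|y_m|\le m$. This property passes to subintervals. We use three operations.

- **Countdown.** Every shape carries $x$ to $2x$. Take $1^{2x-m}$ in the extra factor and empty words elsewhere.
- **Tagging.** If $S$ carries $x_i$ to $x_{i+1}$ for $i=0,\dots,t$, then $[1]^*\times S$ carries $x_0+t$ to $x_{t+1}+t$. Concatenate the sequences, give the $i$-th one the tag $1^{t-i}$, and shift indices by $t$. The tags decrease, so the result is bad. This is the recursive step of Ghazi et al.
- **Packing.** If $([j]^*)^h\times S$ carries $x$ to $x'$, then $[j+1]^*\times S$ carries $x+h-1$ to $x'+h-1$. Join the $h$ words with $h-1$ copies of the letter $j+1$. Embeddings must match these separators, so the result is bad.

**Lemma 9.** *A shape $S$ of rank $\rho$ carries $4x$ to $4F_\rho(x)$ for every $x\ge2$.*

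**Proof.** We use induction on $\rho$. The case $\rho=0$ is a countdown.

If $\rho=\gamma+1$, then $S=[1]^*\times S'$ with $S'$ of rank $\gamma$. The shape $S'$ carries $2x$ to $4x$. By induction it also carries $4F_\gamma^i(x)$ to $4F_\gamma^{i+1}(x)$ for $i=0,\dots,x$. Tagging with $t=x+1$ shows that $S$ carries $3x+1\le4x$ to at least $4F_\gamma^{x+1}(x)=4F_\rho(x)$.

If $\rho$ is a limit, write $S=[j+1]^*\times S'$, where $j+1\ge2$ is the smallest alphabet size among the factors. The shape $S''=([j]^*)^{x+1}\times S'$ has rank $\rho[x]$. It carries $2x$ to $4x$ and, by induction, $4x$ to $4F_{\rho[x]}(x)=4F_\rho(x)$.

Tagging with $t=1$ shows that $[1]^*\times S''$ carries $2x+1$ to at least $4F_\rho(x)$. So does $([j]^*)^{x+2}\times S'$, which contains it. Packing with $h=x+2$ shows that $S$ carries $3x+2\le4x$ to at least $4F_\rho(x)$. ∎

**Proof of Theorem 7(b) and (c).** Suppose $F_{\omega^{c-2}k}(2)\ge n$. The shape $([c-1]^*)^k$ has rank $\omega^{c-2}k$, so by Lemma 9 it carries $8$ to at least $4n$. Let $(y_m)$ be the resulting sequence.

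Take the $k+1$ components of $y_m$ and a padding block $1^{m-|y_m|}$, and join them with $k+1$ copies of the letter $c$. This word has length exactly $m+k+1$. Since embeddings must match separators, these words contain a $[k+9,n]$-word family over $[c]$.

For (b), take $k=\lambda_c(n)$. For (c), take $k=1$ and an alphabet of size $\beta(n)+2$, which covers the lengths $10,\dots,n$. For each $m\le9$, let $w_m$ consist of $m$ copies of a new private letter. In both cases, apply Theorem 6 to the basic detector. ∎

## 5 Lower Bounds

A detector need not resemble ours. It might, for example, try to convey more information by cycling through its symbols. We show that nothing of this kind helps.

**Theorem 10.** *There is an absolute constant $K$ with the following property. Suppose perfect failure detection can be achieved from a $c$-symbol detector. Then*

- *(a) in the anonymous model, $n<\mathrm{Ack}(c,s-1)$;*
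- *(b) in the named model with $c\ge2$, we have $s\ge\lambda_c(n)-K$;*
- *(c) in the named model with $s=1$, we have $c\ge\beta(n)-K$.*

*Parts (b) and (c) also hold if we assume only that binary uniform consensus is solvable from a realistic $c$-symbol detector.*

We first extract tickets from an arbitrary detector. We then bound the length of Sperner families and of bad sequences of words. Finally, we use Ramsey's theorem to reduce arbitrary codes to words.

### 5.1 From Detectors to Tickets

For each $B\subseteq[n]$ with $|B|\ge s$, fix a history $H_B$ of the constant pattern $A(\tau)=B$. For $p\in B$, let $\chi_B(p)$ be a symbol that occurs infinitely often in $H_B(p,\cdot)$.

**Lemma 11.** *Let $B\subsetneq A\subseteq[n]$ with $|B|\ge s$.*

- *(a) Named perfect failure detection implies $\chi_A|_B\neq\chi_B$.*
- *(b) Anonymous perfect failure detection implies that the multisets of values of $\chi_{[s]},\dots,\chi_{[n]}$ form a size-indexing Sperner family.*
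- *(c) Named uniform consensus from a realistic detector implies $\chi_A|_B\ne\chi_B$ whenever $|A\setminus B|\ge s$.*

**Proof.** Define a run $E_B$ with constant pattern $B$ and history $H_B$. The processes of $B$ step in round-robin order, each receiving its oldest pending message, if any. Each step of $p$ is delayed to a time at which it reads $\chi_B(p)$.

Suppose $\chi_A|_B=\chi_B$. Then any finite prefix of $E_B$ can be *replayed* with constant pattern $A$ and history $H_A$. We delay each step of $p$ to a time at which $H_A$ shows $\chi_A(p)$, and give no steps to $A\setminus B$. The processes of $B$ pass through the same states as before.

(a) In some prefix of $E_B$, a process of $A\setminus B$ is suspected. In the replay this process is alive, a contradiction.

(b) Suppose the multiset for $m$ is contained in the one for some $m'>m$. Choose an injection $\pi:[m]\to[m']$ with $\chi_{[m']}(\pi(p))=\chi_{[m]}(p)$. In some prefix of $E_{[m]}$, a process has $\mathsf{est}=m$. By anonymity, we can replay this prefix with $\pi(p)$ in the role of $p$. There $m'$ processes are alive, a contradiction.

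(c) Suppose $\chi_A|_B=\chi_B$. Take a prefix of $E_B$, with all inputs $0$, in which some process decides $0$. Replay it under $H_A$, finishing at time $\tau_0$.

Consider the pattern that equals $A$ up to time $\tau_0$ and $A\setminus B$ afterwards. It is allowed because $|A\setminus B|\ge s$. Since the detector is realistic, this pattern has a history $H'$ that agrees with $H_A$ up to time $\tau_0$.

Take a run with history $H'$ and all inputs $1$, in which only $A\setminus B$ takes steps, all after $\tau_0$. In some prefix of this run, a process decides $1$. Now give input $0$ to $B$ and input $1$ to everyone else. Execute the replay followed by this second prefix, delaying all messages between the two groups. These steps are legal under $H'$ and contain both decisions, a contradiction. ∎

### 5.2 Lower Bounds for Sperner Families

For a set $U$ of weight-$m$ vectors in $\mathbb N^c$, let $\nabla U$ be the set of weight-$(m+1)$ vectors that dominate a member of $U$. A *segment* consists of the $t$ lexicographically largest vectors of a given weight, for some $t$. Macaulay's theorem (1927) states that if $V$ is a segment of weight-$m$ vectors and $|U|\ge|V|$, then $\nabla V$ is a segment and $|\nabla U|\ge|\nabla V|$.

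**Lemma 12.** *An $[s,n]$-size-indexing Sperner family over $[c]$ has $n<R_c(s)$.*

**Proof.** Suppose $n\ge R=R_c(s)$. For $s\le m<R$, let $U_m$ be the set of weight-$m$ vectors that dominate one of $Q_s,\dots,Q_m$. Define $V_m$ in the same way from the greedy family.

Both $U_s$ and $V_s$ are singletons, and $V_s$ is a segment. The set $U_{m+1}$ is $\nabla U_m$ together with one new vector. The set $V_{m+1}$ is $\nabla V_m$ together with the largest vector outside it. By induction and Macaulay's theorem, each $V_m$ is a segment and $|U_m|\ge|V_m|$.

Now $\nabla V_{R-1}$ contains every vector of weight $R$, and hence so does $\nabla U_{R-1}$. Thus $Q_R$ contains an earlier member of the family, a contradiction. ∎

Lemmas 8, 11(b) and 12 prove Theorem 10(a).

### 5.3 Lower Bounds for Words

**Lemma 13.** *Let $c\ge2$, and let $u_0,\dots,u_{\ell-1}$ be a bad sequence in $[c]^*$ with $\ell\geq 1$ and $|u_i|\le2^is$. Then $2^{\ell+1}s\le F_{\omega^{c-2}s+1}(2s)$.*

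**Proof.** *Splitting a shape.* Let $S$ be a shape of dimension $d$, and let $y\in S$. For $z\in S$ with $y\not\preceq z$, pick the first coordinate in which the word $a_1\cdots a_q$ of $y$ is not a subsequence of the word $v$ of $z$. Greedy matching gives
$$v=v_1a_1v_2a_2\cdots a_{h-1}v_h,$$
where $1\le h\le q$ and each $v_i$ avoids the letter $a_i$.

Classify $z$ by this coordinate and by $h$. There are at most $|y|$ classes. Within a class, replace $v$ by $(v_1,\dots,v_h)$, relabelling each $v_i$ as a word over an alphabet with one letter fewer. If the alphabet had only one letter, these words are empty and we drop them.

This maps each class into a shape of smaller rank and of dimension at most $d+|y|$, without increasing sizes. If the images of $z,z'$ satisfy $\preceq$, then $z\preceq z'$. So bad sequences within a class stay bad.

*Consuming the sequence.* We keep a list of shapes, initially just $[c]^*$. Each remaining term is represented in one entry of the list, and the terms in each entry form a bad sequence. A *move* removes the next term $y$ and replaces its entry by the shapes obtained from splitting at $y$.

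Before the move that removes $u_i$, set the *parameter* to $x=2^is$. At that point the list has at most $x$ entries, each of dimension at most $x$, and the next term has size at most $x$. This holds initially. It is preserved because a move adds at most $x$ to the number of entries and to any dimension, while the parameter doubles.

**Claim.** If a stretch of consecutive moves replaces only entries of rank below $\rho$, and takes the parameter from $x$ to $x'$, then $2x'\le F_\rho(x)$.

We prove the claim by induction on $\rho$.

- If $\rho=0$, the stretch is empty and $2x'=F_0(x)$.
- If $\rho=\gamma+1$, no entry of rank $\gamma$ is created during the stretch, so at most $x$ moves replace one. These moves cut the stretch into at most $x+1$ pieces that replace only ranks below $\gamma$. By induction, each piece followed by one doubling takes a parameter $z$ to at most $F_\gamma(z)$. Hence $2x'\le F_\gamma^{x+1}(x)$.
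- If $\rho$ is a limit, consider an entry of rank below $\rho$ at the start of the stretch. Its dimension is at most $x$, so every coefficient of its rank is at most $x$. Its rank is therefore below $\rho[x]$, as are the ranks of all entries derived from it. Hence $2x'\le F_{\rho[x]}(x)=F_\rho(x)$.

After the first move, the parameter is $2s$ and every entry has rank at most $\omega^{c-2}s$. After the last move, the parameter is $2^\ell s$. The claim with $\rho=\omega^{c-2}s+1$ gives the lemma. ∎

### 5.4 From Words to Arbitrary Codes

We use the finite Ramsey theorem in the following form. There is an absolute integer $d\ge1$ such that, if $n\ge F_d(L+c)$, every colouring of the $L$-subsets of $[n]$ with $c^{L^2}$ colours is constant on the $L$-subsets of some set of size $2L$. This holds because Ramsey numbers have a primitive recursive bound (Erdős and Rado, 1952), and every primitive recursive function is bounded by some $F_d$ on the positive integers (Löb and Wainer, 1970).

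**Proof of Theorem 10(b) and (c).** Under either hypothesis, Lemma 11 gives
$$\chi_A|_B\ne\chi_B\qquad\text{whenever }B\subseteq A,\ |B|\ge s,\ |A\setminus B|\ge s. \tag{2}$$
Let $\ell$ be least with $2^{\ell+1}s>F_{\omega^{c-2}s+1}(2s)$, and let $L=2^{\ell-1}s$. Then $s\le L\le F_{\omega^{c-2}s+1}(2s)$. We first show that $n<F_d(L+c)$.

Suppose not. Colour each $L$-subset of $[n]$ by the words that $\chi_B$ spells as $B$ ranges over its initial segments of size at least $s$. This uses at most $c^{L^2}$ colours. Take a homogeneous set of size $2L$, and let $M$ be its first $L$ elements.

Every subset of $M$ is an initial segment of an $L$-subset of the homogeneous set. So for $B\subseteq M$ with $|B|\ge s$, the word spelled by $\chi_B$ depends only on $|B|$. Call it $w_{|B|}$.

An embedding of $w_m$ into $w_{m'}$, with $m+s\le m'\le L$, would give sets $B\subseteq A\subseteq M$ that violate (2). Thus $w_s,w_{2s},w_{4s},\dots,w_L$ is a bad sequence of $\ell$ words. This contradicts Lemma 13.

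It remains to absorb the Ramsey bound. Write $G_k=F_{\omega^{c-2}k}$. By Fact 4, $G_k$ increases with $k$, and
$$G_k\ge F_k,\qquad G_k(2)\ge2^{k+2},\qquad G_1(2)\ge c.$$
Let $G=G_{s+d+1}$, so that $G(2)\ge\max\{2s,c\}$. Then $L\le G_{s+1}(2s)\le G^2(2)$, and so $L+c\le G^3(2)$. Applying Fact 4(2) twice, we get
$$n<F_d(L+c)\le G^4(2)\le F_{\omega^{c-2}(s+d+3)}(2). \tag{3}$$
Hence $\lambda_c(n)\le s+d+3$, which proves (b).

For (c), view the detector as having $e=\max\{c,d+2\}$ symbols. Let $x=F_{\omega^{e-1}}(2)$, so $x\ge d+3$ by Fact 4(3). By (3) with $s=1$ and Fact 4,
$$n<F_{\omega^{e-2}(d+4)}(2)\le F_{\omega^{e-2}(x+1)}(x)=F_{\omega^{e-1}}(x)\le F_{\omega^e}(2).$$
Hence $\beta(n)\le e\le c+d+2$. Both parts hold with $K=d+3$. ∎

## 6 Future Directions

The anonymous threshold is exact, but the named thresholds have additive constants that we have not optimized. Removing them would require an analogue of Macaulay's theorem for words, and an understanding of how much names help beyond their order. Systems in which several processes share a name (Arévalo et al., 2011) lie between our two models and should have intermediate thresholds.

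We have counted only the symbols that the oracle outputs. Our algorithm uses unbounded message numbers and waits for $n+1$ successive confirmations before it reports a crash. We do not know how the optimal alphabet changes when only a constant number of confirmations is allowed.

## Appendix A. Missing Proofs from Section 2

**Proof of Fact 4.** The bound $F_\rho(x)\ge2x$ follows by induction on $\rho$. It implies $F_{\gamma+1}(x)\ge F_\gamma(x)$.

Next let $\gamma$ be a multiple of $\omega^i$. We claim that
$$F_{\gamma+\delta}(x)\ge F_{\gamma+1}(x)\qquad\text{for }1\le\delta\le\omega^i. \tag{4}$$
We use induction on $\delta$. The successor step is the preceding inequality. For a limit $\delta$, we have $(\gamma+\delta)[x]=\gamma+\delta[x]$ with $1\le\delta[x]<\delta$. This proves (4), and part 2 is a special case.

Monotonicity follows by induction on $\rho$. The zero and successor cases are immediate. For a limit $\rho=\gamma+\omega^{i+1}$, the inductive hypothesis and (4) give
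$$F_\rho(x)=F_{\gamma+\omega^i(x+1)}(x)<F_{\gamma+\omega^i(x+1)}(x+1)\le F_{\gamma+\omega^i(x+2)}(x+1)=F_\rho(x+1).$$

Finally, parts 1 and 2 give
$$F_{\omega^{i+1}}(2)=F_{\omega^i3}(2)\ge F_{\omega^i}(F_{\omega^i}(2))\ge2F_{\omega^i}(2).$$
Since $F_1(2)=16$, part 3 follows. ∎

## Appendix B. Detectors Equivalent to $\mathcal P$

The basic detector changes all its outputs at the instant of a crash. We show that this is unnecessary.

**Proposition 14.** *For either word family in the proof of Theorem 7(b) and (c), let $D$ be the detector that allows exactly the $3n^2$-tidy histories. Then $D$ and $\mathcal P$ can each be emulated from the other.*

**Proof.** Theorem 6 emulates $\mathcal P$ from $D$. For the converse, we use $\mathcal P$ to maintain output variables that form a tidy history.

Call the outermost separator letter and the private letters *markers*. The letter $1$ is not a marker. Counting markers shows that no codeword is a subsequence of

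- a word without markers, or
- a codeword in which at least one marker has been overwritten by $1$.

Let $V_0=[n]$, and let each process start with its letter of $w_n$. For $i=1,2,\dots$, a process waits until it suspects a member of $V_{i-1}$. It then proposes the unsuspected part of $V_{i-1}$ to the $i$-th instance of uniform consensus, which is solved using $\mathcal P$. Let $V_i$ be the decision. Writing $w_{|V_i|}$ along $V_i$ gives each member a new letter. The process then goes through three phases.

1. If its output is a marker, it outputs $1$ instead.
2. It outputs its new letter, or $1$ if that letter is a marker.
3. It outputs its new letter.

After each phase it broadcasts that it is done, and waits until every process has done the same or is suspected.

The sets $V_i$ strictly decrease, and each contains all processes alive when it is decided. If $V_{i-1}$ has a faulty member, then all correct processes eventually enter instance $i$ and complete its phases. So the last $V_i$ is the set of correct processes, which gives (T3). Each process changes its output at most three times per instance, which gives (T1).

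For (T2), note that once any process performs a phase, every live process has performed the preceding one. Fix a time $\tau$ and consider the latest phase performed by anyone.

If it is a second phase, no live process shows a marker, so no set of live processes has a full assignment. Otherwise, or if no phase has yet been performed, the live processes show their letters of a single codeword $w_{|V|}$ with $A(\tau)\subseteq V$, except that some markers may be overwritten. If a live process has overwritten its marker, then again no set of live processes has a full assignment. If none has, a full assignment on $B\subseteq A(\tau)$ makes $w_{|B|}$ a subsequence of $w_{|V|}$. This forces $B=V$, and hence $B=A(\tau)$. ∎
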